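# Constant-Factor Bayes-Optimal Selection from One-Armed Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the best $k$ of $n$ alternatives through costly experiments is a dynamic program whose size is exponential in $n$. Known general approximations concern the value of the selection and give no multiplicative control of its regret. We determine the Bayes risk, expected cost plus simple regret, up to an absolute constant whenever the alternatives are drawn independently from a common prior. It is an explicit integral of one-armed testing risks. The constant does not depend on $n$, $k$, the prior, or the available experiments. A policy assembled from one-armed tests attains the bound. The same construction matches, up to constants, the optimal tradeoff between expected cost and misidentification.

## 1 INTRODUCTION

Bayesian best-arm identification, also called ranking and selection, asks which experiments to buy before choosing among uncertain alternatives. The optimal policy depends on the joint posterior, and in general it is not an index policy (Hay et al., 2012). A standard heuristic solves the easier problem of comparing one arm with a known value and combines the solutions (Chick and Frazier, 2012). The question of approximating the optimal *regret* goes back at least to Madani et al. (2004), who posed it under a hard budget. To our knowledge, no general constant-factor guarantee is known even when experiments are simply charged for.

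Consider choosing $k$ models from $n$ random configurations. Each can receive cheap noisy evaluations or expensive accurate ones. A good policy loses only a small fraction of the value of the best $k$ models. A constant-factor approximation to that value therefore says little. The useful benchmark is the optimal policy's cost plus its shortfall from the best $k$.

If the cutoff between the best $k$ arms and the rest were known, each arm could be tested separately. Searching for the cutoff creates two difficulties. A direct analysis of bisection pays the whole one-armed risk again at every scale. Also, tests designed for different cutoffs may contradict one another.

We resolve the first difficulty by running four tests in lockstep and abandoning the slowest. A step is then expensive or wrong only if two tests are, which makes the sum over scales converge. We resolve the second by stopping wherever arms become too crowded, and we prove that the tests' own errors pay for this stop.

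Let $r(u)$ be the least cost plus regret of a one-armed test that must accept with probability $1-u$. Our main result is

$$
n\,\mathbb E\,r(\Theta)\ \le\ \text{Bayes risk}\ \le\ C\,n\,\mathbb E\,r(\Theta),
\qquad \Theta\sim\operatorname{Beta}(n-k,k),
$$

for an absolute constant $C$. It needs no asymptotic regime and no assumption on the form of the noise.

## 2 PROBLEM SETUP

**Arms and experiments.** Fix $1\le k<n$. The arms have independent hidden states $\omega_1,\dots,\omega_n$ with a common known law on a standard Borel space. A state determines an integrable value $\mu_i$. Adding randomness to the state if necessary, write $\mu_i=Q(U_i)$, where $U_i$ is uniform on $(0,1)$ and $Q$ is the left-continuous quantile function.

Every arm has the same countable menu of experiments. An experiment has a known nonnegative cost and reveals a real measurable function of that arm's state. The state includes all observation noise, so fresh samples are different experiments. Experiments on one arm may be arbitrarily dependent.

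**Policies and losses.** A policy performs experiments adaptively, may randomize, halts almost surely, and selects a set $S$ of $k$ arms. Let $T$ be its total cost and $S^\star$ the set of $k$ arms with the largest $U_i$. Its regret and number of mistakes are

$$
R=\sum_{i\in S^\star}\mu_i-\sum_{i\in S}\mu_i,
\qquad H=|S\setminus S^\star|.
$$

The Bayes risk is $\mathrm{OPT}=\inf\mathbb E[T+R]$. For $k=1$ and a continuous prior, $\mathbb EH$ is the probability of misidentification.

**One-armed tests.** A test is a policy for one arm that ends by accepting or rejecting it. It has *level* $u$ if it rejects with probability $u$ under the prior. A *calibrated family* is a jointly measurable collection $(A_u)_{0<u<1}$ in which $A_u$ has level $u$. We also write $A_u\in\{0,1\}$ for the verdict, with 1 meaning acceptance. Let $c(u)$ be the expected cost of $A_u$, and define its regret and error by

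$$
g(u)=\mathbb E\big[\mu\,(\mathbf 1\{U>u\}-A_u)\big],
\qquad
h(u)=\mathbb P\{A_u\ne\mathbf 1\{U>u\}\}.
$$

Let $r(u)$ be the infimum of cost plus regret over tests of level $u$.

The $k$th largest of $n-1$ independent uniform variables has density

$$
w(u)=(n-1)\binom{n-2}{k-1}u^{n-k-1}(1-u)^{k-1}.
$$

Let $F$ be its distribution function and $u^\circ\in[0,1]$ a mode. We write

$$
\langle f\rangle=n\int_0^1 f(u)w(u)\,du,
\qquad [y\pm t]=[y-t,y+t].
$$

## 3 LAYERED SELECTION

Layered selection turns any calibrated family into a policy for $n$ arms. Each run of a test starts afresh, uses new random numbers, and ignores what other runs have observed.

### 3.1 Bracketing the cutoff

For $j\in\mathbb Z$, define $z_j$ by $F(z_j)=2^j/(1+2^j)$. Draw levels $p_j$ independently from $w$ conditioned on $[z_j,z_{j+1}]$. *Visiting* $j$ means running $A_{p_j}$ on every arm and counting the number $N_j$ accepted.

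Start at $j=0$. Move up while $N_j>k$, or down while $N_j<k$. If a visited count equals $k$, select the accepted arms and halt. Otherwise, stop at adjacent indices with $N_j>k>N_{j+1}$. We call this *bracket* $j$ and put $a=p_j$, $b=p_{j+1}$. Classify the arms as follows.

| Verdict at $a$ | Verdict at $b$ | Status |
|---|---|---|
| accept | accept | admitted |
| reject | reject | discarded |
| accept | reject | undecided |
| reject | accept | admitted if $a\le u^\circ$, otherwise discarded |

Admitted arms enter $S$. The number $q$ of open slots is positive and smaller than the number of undecided arms.

### 3.2 Refining one arm

Each undecided arm starts with the interval $I_j=[z_j,z_{j+2}]$. A *step* draws four independent uniform levels from the middle third of the current interval and runs their tests in lockstep. That is, it always advances the unfinished run whose cumulative cost after its next experiment would be smallest.

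The step ends when three runs have finished, with ties broken by index. If the majority of these three accept, it deletes the bottom third of the interval. Otherwise it deletes the top third. After $\ell$ steps, the length is $L_\ell=(2/3)^\ell|I_j|$.

If continued forever, the intervals would shrink to a point $Y_i$, the arm's *score*. Arms admitted or discarded by the table have scores $+\infty$ and $-\infty$, respectively. The policy does not observe the limits. It uses only their prior law,

$$
\nu(J)=\mathbb P\{Y_i\in J\mid a,b\},\qquad J\subseteq\mathbb R,
$$

computed for a fresh arm.

### 3.3 Filling the open slots

**Algorithm 1.** Set $\kappa=5000$ and make the undecided arms active. For $\ell=0,1,\dots$, with $L=L_\ell$:

1. Let $x_i$ be the left endpoint of active arm $i$. Let $\alpha$ and $\beta$ be the $q$th and $(q+1)$st largest of these endpoints.
2. If $\alpha-\beta>L$, admit the $q$ arms with the largest endpoints, discard the rest, and halt.
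3. Admit arms with $x_i>\alpha+L$ and discard arms with $x_i<\beta-L$. Update $q$ and the active set.
4. If $\nu([\alpha\pm7L])>\kappa L$, fill the slots arbitrarily from the active arms and halt.
5. Perform one step on every active arm.

We call a halt at line 4 a *crowded stop*. The arms active at that moment are *leftovers*.

## 4 SELECTION COMPLEXITY

We first bound the performance of layered selection for a given family. We then show that every policy is subject to matching bounds. Throughout, $C$ denotes an absolute constant. Proofs appear in Appendix A.

### 4.1 Layered selection inherits the performance of its tests

**Theorem 1 (From one arm to many).** For every calibrated family, layered selection halts almost surely and satisfies

$$
\mathbb ET\le C\langle c\rangle,\qquad
\mathbb ER\le C\langle g\rangle,\qquad
\mathbb EH\le C\langle h\rangle.
$$

Line 4 ensures that an arm performs step $\ell$ with probability at most proportional to $L_\ell$, whatever its state. Suppose the levels that are expensive or misleading for that arm have measure $\lambda$. One random level hits them with probability $O(\lambda/L_\ell)$, which could contribute $\lambda$ at every scale. Two hits have probability $O(\lambda^2/L_\ell^2)$, and

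$$
\sum_\ell\min\{L_\ell,\lambda^2/L_\ell\}=O(\lambda).
$$

### 4.2 One-armed tests determine the Bayes risk

**Theorem 2 (Bayes risk).** For every $n$, $k$, prior, and menu of experiments,

$$
\langle r\rangle\le\mathrm{OPT}\le C\langle r\rangle.
$$

Moreover, $\langle r\rangle$ is the infimum of $\langle c+g\rangle$ over calibrated families.

Cost and loss can also be matched separately.

**Theorem 3 (Cost–loss tradeoffs).** Fix any policy with $\mathbb ET<\infty$.

(a) For every $\varepsilon>0$, some calibrated family has $\langle c\rangle\le\mathbb ET+\varepsilon$ and $\langle g\rangle\le\mathbb ER+\varepsilon$.

(b) Some calibrated family has $\langle c\rangle\le\mathbb ET$ and $\langle h\rangle\le4\,\mathbb EH$.

Together, Theorems 1 and 3 determine both optimal tradeoff curves up to a constant on each axis.

### 4.3 Gaussian observations and computation

**Corollary 1 (Fixed confidence).** Suppose each unit-cost experiment gives an independent $N(\mu_i,1)$ sample, and the prior has a bounded continuous density $\rho$. Put $\Lambda=\langle\rho\circ Q\rangle$. For all sufficiently small $\delta$, layered selection with a suitable family has

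$$
\mathbb EH\le\delta,\qquad \mathbb ET\le C\Lambda^2/\delta.
$$

For $k=1$ and Gaussian priors, Jang et al. (2024) prove a lower bound of order $1/\delta$ and an upper bound larger by a logarithmic factor. Corollary 1 removes that factor when the priors are identical.

No computation over the joint posterior is needed. If one arm has a finite acyclic belief-state model, an optimal test of level $u$ solves a linear program in that arm's occupation measures. The measure $\nu$ can be estimated by simulation.

**Proposition 1 (Simulation suffices).** Suppose $\mu\in[0,1]$ and $0<\varepsilon<1/2$. A version of layered selection uses $\operatorname{poly}(n,1/\varepsilon)$ simulated test runs in place of exact access to $\nu$. It satisfies Theorem 1 with $C\varepsilon$ added to the bounds on $\mathbb ER$ and $\mathbb EH$.

## 5 RELATED WORK

**Selection with costly information.** Guha and Munagala (2007) approximate the selected value in budgeted learning. Fu et al. (2023) give an approximation scheme for the net value of Pandora's problem with optional inspection. Chawla et al. (2024, 2025) approximate net value or total cost for richer inspection processes. These works allow unequal priors, but their ratios do not transfer to regret. The lower bound in Theorem 2 is the argument of Whittle (1980), developed further by Brown and Smith (2013) and Chawla et al. (2024). Our contribution is its tightness at the scale of the regret.

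**Best-arm identification.** Komiyama et al. (2024) obtain asymptotically rate-optimal Bayesian simple regret for Bernoulli arms with a fixed budget. Jang et al. (2024) study Gaussian arms at fixed confidence and show that frequentist procedures can be arbitrarily suboptimal under a prior. Instance-wise results such as Yao et al. (2026) compare procedures that must be correct on every instance, which is a different benchmark.

**Order statistics from partial information.** Arrow et al. (1981) partition an i.i.d. sample with noiseless threshold questions. Feder et al. (2003) select among values known to lie in intervals. Yu et al. (2026) advance searches in layers and bound an order statistic by the order statistics of interval endpoints. Lines 1–3 use this bound with successive elimination (Even-Dar et al., 2006). Abandoning the slowest parallel runs appears in algorithm configuration (Weisz et al., 2019). Our regret analysis resembles the reduction from ranking to classification of Ailon and Mohri (2008), where classifiers have no state-dependent cost.

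## 6 DISCUSSION

Under a common prior, coordination across arms costs only a constant factor beyond one-armed testing. The prior and the experiments enter the Bayes risk through the single function $r$.

**Limitations.** Our constants are large and unoptimized. Budgets hold in expectation, so the hard-budget question remains open. The common prior also matters. Take $k=1$ and two $\{0,1\}$-valued arms with means $1-\varepsilon$ and $\varepsilon<1/2$, each observable at cost $\varepsilon^2$. The Bayes risk is $\varepsilon^2$, whereas the potential in Appendix A.6 gives only $2\varepsilon^3$. Unequal priors therefore need a different lower bound.

## References

- Ailon and Mohri (2008). An efficient reduction of ranking to classification. *COLT*.
- Arrow, Pesotchinsky, and Sobel (1981). On partitioning a sample with binary-type questions in lieu of collecting observations. *JASA*.
- Brown and Smith (2013). Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*.
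- Chawla, Christou, and Dang (2025). Commitment gap via correlation gap. Preprint.
- Chawla, Christou, Harlev, and Scully (2024). Combinatorial selection with costly information. Preprint.
- Chick and Frazier (2012). Sequential sampling with economics of selection procedures. *Management Science*.
- Even-Dar, Mannor, and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Feder, Motwani, Panigrahy, Olston, and Widom (2003). Computing the median with uncertainty. *SIAM J. Computing*.
- Fu, Li, and Liu (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*.
- Guha and Munagala (2007). Approximation algorithms for budgeted learning problems. *STOC*.
- Hay, Russell, Tolpin, and Shimony (2012). Selecting computations: Theory and applications. *UAI*.
- Jang, Komiyama, and Yamazaki (2024). Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*.
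- Komiyama, Ariu, Kato, and Qin (2024). Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*.
- Madani, Lizotte, and Greiner (2004). Active model selection. *UAI*.
- Weisz, György, and Szepesvári (2019). CapsAndRuns: An improved method for approximately optimal algorithm configuration. *ICML*.
- Whittle (1980). Multi-armed bandits and the Gittins index. *JRSS B*.
- Yao, Zhao, and Zhou (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
- Yu, Gu, Partovi Nia, and Asgharian (2026). Conformal prediction under partial verification. arXiv preprint.

## A PROOFS

We write $\lesssim$ for inequality up to an absolute constant. Draw in advance the levels $\mathbf p=(p_j)$ and the random numbers for every run that could be requested. Complete runs, steps, and scores are then defined for every bracket, whether or not the policy executes them.

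Let $\mathcal G_i$ be generated by $\mathbf p$, $\omega_i$, and the random numbers of arm $i$. Given $\mathbf p$, the data of different arms are i.i.d.

### A.1 The bracket

Put $m_j=F(z_{j+1})-F(z_j)$ and $M_j=\max_{I_j}w$. For $f\ge0$, define

$$
\Gamma_j(f)=nM_j\Big[\int_{I_j}f+|I_j|\big(f(p_j)+f(p_{j+1})\big)\Big].
$$

**Lemma 1.** We have $\mathbb P\{j\text{ is visited}\mid\mathcal G_i\}\le24m_j\le24M_j|I_j|$ and $\sum_j\mathbb E\Gamma_j(f)\lesssim\langle f\rangle$.

*Proof.* Direct calculation gives $2^{-|j|}/6\le m_j\le2^{-|j|}$, which covers $j=0$. Visiting $j>0$ requires at least $k$ arms other than $i$ to be accepted at $p_{j-1}$. By calibration, this has conditional probability $1-F(p_{j-1})\le2^{1-j}$. Visiting $j<0$ requires at most $k-1$ of them to be accepted at $p_{j+1}$, which has probability $F(p_{j+1})\le2^{j+2}$.

Since $w$ is log-concave, $\psi=w\circ F^{-1}$ is concave: its derivative is $(\log w)'\circ F^{-1}$. Hence $\psi(s)/s$ is nonincreasing and $\psi(s)/(1-s)$ is nondecreasing. Both $s$ and $1-s$ vary by at most a factor of four on $F(I_j)$. Thus $M_j\le4w$ on $I_j$.

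The integral terms therefore sum to at most $8\langle f\rangle$. For the other terms, use

$$
M_j|I_j|\le4(m_j+m_{j+1})\lesssim\min\{m_j,m_{j+1}\},
\qquad
n\sum_jm_j\,\mathbb Ef(p_j)=\langle f\rangle. \qquad\square
$$

### A.2 Where refinement takes place

Fix a bracket $j$ and write $I=I_j$, $M=M_j$. Events concerning Algorithm 1 include the event that this bracket is chosen. Let $Y_{(k)}\ge Y_{(k+1)}$ be the $k$th and $(k+1)$st largest of all scores.

These two scores are initially the $q$th and $(q+1)$st largest active scores. Since $x_i\le Y_i\le x_i+L$,

$$
\alpha\le Y_{(k)}\le\alpha+L,\qquad
\beta\le Y_{(k+1)}\le\beta+L. \tag{1}
$$

Line 3 admits only intervals strictly above $Y_{(k)}$ and discards only intervals strictly below $Y_{(k+1)}$. Thus (1) holds in every layer, and $q$ stays positive and below the number of active arms. After line 3,

$$
\text{all active intervals lie in }[\alpha\pm2L],
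\qquad Y_{(k)},Y_{(k+1)}\in[\alpha\pm L]. \tag{2}
$$

At a halt there is a *separating point* $\gamma$. The last interval of every arm admitted in lines 2–3 lies strictly above $\gamma$. The last interval of every arm discarded there lies strictly below $\gamma$. Take $\gamma\in(\beta+L,\alpha)$ at a line-2 halt, and $\gamma=Y_{(k)}$ at a crowded stop.

Let $\ell(y)$ be the least $\ell$ with $\nu([y\pm9L_\ell])>\kappa L_\ell$. If there is none, put $\ell(y)=\infty$ and $L_\infty=0$. Write $\alpha_\ell$ for $\alpha$ in layer $\ell$.

**Lemma 2.** For every real $\mathcal G_i$-measurable $y$:

(a) $\mathbb P\{\text{layer }\ell\text{ reaches line 5},\ |\alpha_\ell-y|\le3L_\ell\mid\mathcal G_i\}\le\kappa ML_\ell$.

(b) $\mathbb P\{\text{a crowded stop occurs in some layer }\tau,\ |\alpha_\tau-y|\le2L_\tau\mid\mathcal G_i\}\lesssim ML_{\ell(y)}$.

*Proof.* Let $\theta_i\in\{Y_{(k)},Y_{(k+1)}\}$ be the $k$th largest score among the other arms. Given $\mathcal G_i$, it is distributed as the score quantile function applied to a variable with density $w$.

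If $a\le u^\circ$, score $+\infty$ has probability $1-b$, so finite scores occupy quantiles in $(0,b]$. If $a>u^\circ$, score $-\infty$ has probability $a$, so they occupy quantiles in $[a,1)$. By unimodality, $w\le M$ on the relevant range in either case. Hence, for every interval $J\subset\mathbb R$,

$$
\mathbb P\{\theta_i\in J\mid\mathcal G_i\}\le M\nu(J).
$$

Take $J=[y\pm4L_\ell]$. On the event in (a), (2) gives $\theta_i\in J$, and line 4 gives $\nu(J)\le\kappa L_\ell$. The latter condition is $\mathcal G_i$-measurable, so (a) follows.

The event in (b) implies $\tau\ge\ell(y)$. If $\ell(y)=0$, apply Lemma 1. Otherwise layer $\ell=\ell(y)-1$ reached line 5, and (1) gives $|\alpha_\ell-y|\le L_\ell+3L_\tau\le3L_\ell$. Apply (a). $\square$

Taking $y$ to be arm $i$'s left endpoint gives

$$
\mathbb P\{\text{arm }i\text{ performs step }\ell\mid\mathcal G_i\}\le\kappa ML_\ell. \tag{3}
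$$

The right side tends to zero. Together with Lemma 1, this proves almost sure termination.

### A.3 Bad runs and total cost

Designate any measurable property of a complete run and its arm as *bad*. Let $f(u)$ be its probability at level $u$. A step is *spoiled* if at least two of its four complete runs are bad.

**Lemma 3.** For one arm's infinite search on $I_j$,

$$
\sum_\ell L_\ell\,\mathbb P\{\text{step }\ell\text{ is spoiled}\}\le45\int_{I_j}f. \tag{4}
$$

The expected number of bad bracketing runs and spoiled steps executed by the policy is $\lesssim\langle f\rangle$.

*Proof.* Fix the state $\omega$ and put $\lambda=\int_{I_j}\mathbb P\{A_u\text{ is bad}\mid\omega\}\,du$. Given $\omega$ and the earlier steps, the four runs are independent. Each is bad with probability at most $3\lambda/L_\ell$. The step is therefore spoiled with probability at most $\min\{1,54\lambda^2/L_\ell^2\}$. Splitting into two geometric series at $L_\ell=\sqrt{54}\,\lambda$ gives

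$$
\sum_\ell\min\{L_\ell,54\lambda^2/L_\ell\}\le6\sqrt{54}\,\lambda\le45\lambda.
$$

Averaging over $\omega$ proves (4).

Whether a run or step of arm $i$ is bad or spoiled is $\mathcal G_i$-measurable. By Lemma 1, bracketing runs contribute at most $24\langle f\rangle$. By (3) and (4), steps contribute at most $45\kappa n\sum_jM_j\int_{I_j}f\lesssim\langle f\rangle$. $\square$

**Cost bound in Theorem 1.** When a step advances a run to cumulative cost $s$, at least two runs are unfinished, and each has complete cost at least $s$. The step thus costs at most four times the second largest complete cost.

Call a run bad if its complete cost exceeds $t$. Then $T$ is at most four times the integral over $t>0$ of the count in Lemma 3. The corresponding probabilities $f(u)$ integrate to $c(u)$. Hence $\mathbb ET\lesssim\langle c\rangle$. $\square$

Below, an arm is *clean* if it has no executed bad bracketing run and no executed spoiled step. The number $B$ of other arms satisfies $\mathbb EB\lesssim\langle f\rangle$. In an unspoiled step, the majority verdict is supported by at least one run that is not bad.

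### A.4 Mistakes

Call a run bad if $A_u\ne\mathbf 1\{U>u\}$, so $f=h$. A clean undecided arm has $U_i\in(a,b]$, and $U_i$ stays in its interval. Clean arms admitted by the table have $U_i>b$, and those discarded by it have $U_i\le a$.

The separating point now shows that, among clean arms other than leftovers, every selected arm outranks every unselected arm. This also holds if bracketing ends with $N_j=k$. Pairing $S\setminus S^\star$ with $S^\star\setminus S$ gives

$$
H\le B+\#\{\text{leftovers}\}.
$$

Let $E_\ell=\{y:\nu([y\pm9L_\ell])>\kappa L_\ell\}$. Apply Lemma 2(b) with $y=Y_i$ when this score is finite. Given $\mathbf p$, the expected number of leftovers in bracket $j$ is

$$
\lesssim nM\int L_{\ell(y)}\,\nu(dy)\le nM\sum_\ell L_\ell\,\nu(E_\ell). \tag{5}
$$

Let $\eta_\ell$ be the probability, given $\mathbf p$, that an arm has a bad run at $a$ or $b$, or a spoiled step before step $\ell$. An undecided arm without such a fault has $|Y-U|\le L_\ell$. Since $U$ is uniform, these arms contribute at most $20L_\ell$ to $\nu([y\pm9L_\ell])$. For $y\in E_\ell$, faulty arms therefore supply at least half of this mass.

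Choose a maximal subset of $E_\ell$ whose points are more than $9L_\ell$ apart. The intervals of radius $9L_\ell$ around these points cover $E_\ell$ and overlap at most twice. Hence $\nu(E_\ell)\le4\eta_\ell$. By (4),

$$
\sum_\ell L_\ell\eta_\ell\le3L_0\big(h(a)+h(b)\big)+90\int_Ih.
$$

Thus (5) is $\lesssim\Gamma_j(h)$, and Lemma 1 gives $\mathbb EH\lesssim\langle h\rangle$. $\square$

### A.5 Regret

**Reduction to binary values.** Fix $v\in(0,1)$. Call an arm *high* if $U>v$ and *low* otherwise. A run at $u\le v$ is now bad if it rejects a high arm. A run at $u>v$ is bad if it accepts a low arm. Let $D_v(u)$ be the probability of a bad run, and put

$$
R_v=\min\big\{\#\{\text{unselected high arms}\},\ \#\{\text{selected low arms}\}\big\}.
$$

This equals the number of high arms in $S^\star$ minus the number in $S$. We have $Q(U)-Q(u)=\int(\mathbf 1\{U>v\}-\mathbf 1\{u>v\})\,dQ(v)$, and $\mathbf 1\{U>u\}-A_u$ has mean zero. Therefore

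$$
R=\int R_v\,dQ(v),\qquad g(u)=\int D_v(u)\,dQ(v).
$$

By Tonelli's theorem, it suffices to show $\mathbb ER_v\lesssim\langle D\rangle$, where $D=D_v$.

**Only nearby crowded stops add loss.** If bracketing ends with $N_j=k$, then $R_v\le B$. The same holds if $b\le v$, because every unselected arm was rejected at $a$ or $b$. It also holds if $a>v$, because every selected arm was accepted at $a$ or $b$.

Suppose $a\le v<b$. The table then discards no clean high arm and admits no clean low arm. By induction over its steps, a clean undecided high arm has right endpoint at least $v$. Likewise, a clean undecided low arm has left endpoint at most $v$.

If $v\ge\gamma$, an unselected clean high arm must be a leftover. By (1) and (2), its existence forces $\alpha_\tau\le v\le\alpha_\tau+2L_\tau$. If $v<\gamma$, a selected clean low arm must be a leftover, and its existence forces $\alpha_\tau-2L_\tau\le v\le\alpha_\tau+L_\tau$.

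Consequently $R_v\le B+\sum_jG_j$. Here $G_j$ counts the leftovers in bracket $j$ when $a\le v<b$ and $|\alpha_\tau-v|\le2L_\tau$, and is zero otherwise.

Condition on $\mathbf p$ with $a\le v<b$. If $\ell(v)=\infty$, then $G_j=0$. Otherwise put $\ell=\ell(v)$, $L=L_\ell$, and $J=[v\pm9L]$. Every arm counted by $G_j$ has its score in $J$, since $\tau\ge\ell$. Lemma 2(b) with $y=v$ gives

$$
\mathbb E[G_j\mid\mathbf p]\lesssim nML\,\nu(J). \tag{6}
$$

**Crowding implies error.** For $u\le v$, calibration gives

$$
\mathbb P\{\text{the arm is low},\ A_u=1\}=v-u+D(u). \tag{7}
$$

Consider a low arm with score in $J$ whose first $\ell$ steps are unspoiled. Its left endpoint after those steps is at least $v-10L$. There are two cases.

First, its left endpoint may never have moved. Then $a\ge v-10L$, and the arm was accepted at $a$. By (7), this case has probability at most $10L+D(a)$.

Otherwise, the last step that moved the endpoint contained an accepting run that was not bad. Its level lies between that endpoint and $v$, hence in $[v-10L,v]\cap I$. Given the state and the past, each level in step $t$ has density at most $3/L_t$. Since $\sum_{t<\ell}12/L_t\le24/L$, this case has probability at most

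$$
\frac{24}{L}\int_{[v-10L,v]\cap I}\big(v-u+D(u)\big)\,du
\le1200L+\frac{24}{L}\int_{I\cap(0,v]}D.
$$

High arms are symmetric. By (4), the probability of a spoiled step among the first $\ell$ is at most $45L^{-1}\int_ID$. Adding the cases yields

$$
\nu(J)\le2420L+D(a)+D(b)+\frac{69}{L}\int_ID.
$$

By the definition of $\ell(v)$, we have $\nu(J)>5000L$. The first term on the right is thus less than $\nu(J)/2$, and

$$
L\,\nu(J)\le2L_0\big(D(a)+D(b)\big)+138\int_ID.
$$

Hence (6) is $\lesssim\Gamma_j(D)$. Lemmas 1 and 3 give $\mathbb ER_v\lesssim\langle D\rangle$. This completes the proof of Theorem 1. $\square$

### A.6 Lower bounds

**Proof of Theorem 2.** Let $\phi(u)=\int_u^1Q-r(u)$. This is the supremum of $\mathbb E[\mu A]$ minus expected cost over tests $A$ of level $u$. Mixing tests shows that $\phi$ is concave. It is continuous on $[0,1]$, because

$$
(1-u)\,\mathbb E\mu\le\phi(u)\le\int_u^1Q.
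$$

Choose nearly optimal tests on a fine grid of levels, and mix adjacent tests between grid points. This gives calibrated families with $c+g$ uniformly close to $r$. Hence $\inf\langle c+g\rangle=\langle r\rangle$, and Theorem 1 gives the upper bound.

For the lower bound, we may assume finitely many experiments with finitely many outcomes. Indeed, stop a given policy of finite risk when it first requests an experiment outside a large finite menu. Then approximate its finitely many decision rules in probability by rules using finitely quantized outcomes. The risk converges, by bounded costs and integrability of $\mu$. These restrictions can only increase $r$.

For a one-arm history $s$, let $V_s(y)$ be the optimal continuation value when acceptance pays $\mu$, rejection pays $y$, and costs are subtracted. It is convex and piecewise linear. It equals $\mathbb E[\mu\mid s]$ for sufficiently small $y$, and equals $y$ for sufficiently large $y$. Its right derivative is therefore the distribution function of a variable $W_s$ satisfying

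$$
V_s(y)=\mathbb E\max\{W_s,y\},\qquad \mathbb EW_s=\mathbb E[\mu\mid s].
$$

Given histories $s_1,\dots,s_n$, let $\Phi$ be the expected sum of the $k$ largest of independent variables $W_{s_1},\dots,W_{s_n}$. For any $i$, this sum equals the sum of the $k-1$ largest other variables plus $\max\{W_{s_i},\theta\}$, where $\theta$ is the $k$th largest other variable.

An experiment of cost $d$ taking $s$ to $s'$ satisfies $\mathbb E[V_{s'}(y)\mid s]-d\le V_s(y)$ for every $y$. Hence $\Phi$ minus accumulated cost is a supermartingale. At termination, $\Phi\ge\sum_{i\in S}\mathbb E[\mu_i\mid s_i]$. Its initial value $\Phi_0$ therefore satisfies

$$
\mathbb E\Big[\sum_{i\in S}\mu_i-T\Big]\le\Phi_0.
$$

For $n$ i.i.d. variables with quantile function $\widetilde Q$, the expected sum of the $k$ largest is

$$
n\int_0^1\widetilde Q F=\Big\langle u\mapsto\int_u^1\widetil Q\Big\rangle. \tag{8}
$$

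At the empty history, $V(y)=\max_u\{\phi(u)+uy\}$. By concavity, each interior $u$ is a maximizer for some $y$. For that $y$, the quantile function $Q_W$ of the initial $W$ satisfies

$$
\int_u^1Q_W\le\mathbb E\max\{W,y\}-uy=\phi(u).
$$

Applying (8) to both $Q_W$ and $Q$ gives

$$
\Phi_0\le\langle\phi\rangle=\mathbb E\sum_{i\in S^\star}\mu_i-\langle r\rangle.
$$

Thus $\mathbb E[T+R]\ge\langle r\rangle$. $\square$

**Proof of Theorem 3.** (a) The pairs coordinatewise above some $(\langle c\rangle,\langle g\rangle)$ form a convex set, because families can be mixed. If $(\mathbb ET,\mathbb ER)$ were outside its closure, separation would give $\lambda>0$ with

$$
\lambda\,\mathbb ET+\mathbb ER<\inf\langle\lambda c+g\rangle.
$$

Both separating weights can be taken positive because all coordinates are nonnegative. This contradicts Theorem 2 with every cost multiplied by $\lambda$.

(b) Let $\Theta_i$ be the $k$th largest of $(U_t)_{t\ne i}$. It has density $w$ and is independent of $\omega_i$. Almost surely, $i\in S^\star$ exactly when $U_i>\Theta_i$.

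Define a test at $u$ as follows. Choose $i$ uniformly and simulate the other arms conditional on $\Theta_i=u$. Run the policy with the real arm in position $i$, and accept if that arm is selected. This halts almost surely for almost every $u$. Use a coin flip at the other levels. These tests have

$$
\langle c\rangle=\mathbb ET,\qquad
\langle h\rangle=\mathbb E|S\triangle S^\star|=2\,\mathbb EH.
$$

The rejection probability differs from $u$ by at most $h(u)$. Calibrate the test by randomly reversing the required fraction of the overrepresented verdict. This costs nothing and at most doubles $h(u)$. $\square$

### A.7 Gaussian observations

**Proof of Corollary 1.** Put $y=Q(u)$, $\Delta=2^{-m}$, and $\Delta_t=2^t\Delta$. For $t=m,m-1,\dots,0$, average $2(t+1)/\Delta_t^2$ fresh samples. Stop if the average differs from $y$ by more than $\Delta_t$, or if $t=0$. Accept if the last average exceeds $y$.

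When $\mu=y+\Delta_tz$, the Gaussian tail bound shows that a wrong verdict at stage $t$ has probability at most $e^{-t-z^2}$. Hence

$$
\frac{h(u)}{\Delta}\le\sum_{t\ge0}(2/e)^t\int\rho(y+2^t\Delta z)\,e^{-z^2}dz.
$$

Stage $t<m$ is reached only if the preceding average lies in $[y\pm2\Delta_t]$. Draw all averages in advance and write this event's unconditional probability as $4\Delta_t\rho_t$. Then $\rho_t\le\|\rho\|_\infty$, and $\rho_t\to\rho(y)$ for fixed $t$ as $m\to\infty$. Moreover,

$$
\Delta\,c(u)\le2(m+1)\Delta+\sum_{t<m}8(t+1)2^{-t}\rho_t.
$$

Dominated convergence gives $\langle h\rangle\lesssim\Lambda\Delta$ and $\langle c\rangle\lesssim\Lambda/\Delta$ for all large $m$. Calibrate as in Theorem 3(b). Take $\Delta$ within a factor of two of a sufficiently small constant times $\delta/\Lambda$, and apply Theorem 1. $\square$

### A.8 Simulation

**Proof of Proposition 1.** Put $\xi=\varepsilon^2/n^4$. End each search at the first layer $\bar\ell$ with $L_{\bar\ell}\le\xi$, and use its left endpoint as the score. If the policy reaches this layer, fill the slots arbitrarily.

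Replace $\nu$ by the empirical score measure of $O(\xi^{-2}\log(1/\xi))$ simulated arms. Each needs $O(\log(1/\xi))$ test runs. By the Dvoretzky–Kiefer–Wolfowitz inequality, the estimate is within $\xi$ on every interval, except with probability $\xi$.

When the estimate is accurate, the preceding proofs apply to all layers below $\bar\ell$. Use $\kappa+1$ in Lemma 2(a) and $\kappa-1$ in the definition of $\ell(y)$, restricted to those layers.

Since $w\le n$, Lemma 1 and (3) bound the probability of reaching $\bar\ell$ by a constant times

$$
\sum_j\min\{2^{-|j|},n^2\xi\}\lesssim n\sqrt\xi=\varepsilon/n.
$$

As $R,H\le n$, truncation and estimation failure add $O(\varepsilon)$ to each expected loss.

Finally, given $\mathbf p$, the simulation for a fixed bracket is independent of the real arms. Given $\mathcal G_i$, the probability that it fails and arm $i$ performs a step $\ell<\bar\ell$ is at most $24ML_0\xi\le24ML_\ell$. Thus (3), and hence the cost bound, holds with a larger absolute constant. $\square$
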